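# How Many Neurons Does a Continuous-Time Attitude Filter on SO(3) Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A larger neural attitude filter can be more accurate, but it cannot beat the Bayes filter. This paper determines how fast the gap can close. The attitude is observed in continuous time through a gyroscope and at least two non-collinear vector sensors, all corrupted by white noise. The noise statistics are known, the gyroscope covariance is uniformly positive definite, and this covariance and the measured angular velocity are uniformly analytic in time. We consider recurrent filters with $q$ state neurons, Lipschitz constants of the dynamics polynomial in $q$, and mild bounds on the state and the readout gain. At every fixed noise level, their least excess error is $\exp(-\Theta(q^{1/3}\log q))$ as $q\to\infty$. An explicit bilinear network attains this rate. With no regularity assumption on the filter, compressing the past into $B$ bits costs $\exp(-\Theta((B\log^3B)^{1/4}))$ over the next unit of time.

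## I. Introduction

An attitude filter condenses the history of a gyroscope and a few vector sensors into a state that it carries forward. Gaussian filters keep a mean and a covariance [2], complementary filters keep a rotation [3], and matrix Fisher filters keep nine parameters [4], [5]. The Bayes filter keeps a whole probability density on $\mathbb{SO}(3)$.

Neural networks offer designs of every intermediate size. Hashim, Abouheaf and Vamvoudakis [1] proposed a neural-adaptive stochastic filter with a mean-square boundedness guarantee. In their simulations, the mean error fell from $2.3\times10^{-3}$ to $1.4\times10^{-3}$ as the network grew from 3 to 50 neurons. This raises a question that a stability theorem does not answer: how much accuracy can $q$ neurons buy, whatever the architecture and the adaptation law?

Earlier work approaches the question from two sides. Recurrent networks can approximate Bayes filters [6], even uniformly in time [7], but these theorems give no rate in the number of neurons. Harmonic and spectral filters provide constructions [8]–[10], but no converse. On the other side, exact finite-dimensional filters often do not exist [11], [12], and Malliavin calculus can show that finite-dimensional projections of the posterior have densities [13]. These results are qualitative. Emerson [14] recently bounded the local derivative error of reduced quantum filters along one record, which does not bound the estimation risk. Memory–accuracy laws have also been studied for long-memory linear prediction [15] and for hidden Markov processes [16]. We know of no matching upper and lower bounds for a continuously observed nonlinear diffusion with an infinite-dimensional posterior.

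Here every state variable of a filter, including every adaptive weight, counts as a neuron. Under Assumption 1 below, and for large $q$ and $B$, the contributions are:

1. An explicit network with $q$ neurons has excess error at most $\exp(-cq^{1/3}\log q)$ at all times.
2. Every $q$-neuron filter obeying the bounds of Definition 1 has excess error at least $\exp(-Cq^{1/3}\log q)$, averaged over any unit interval after time 3. This is the main result.
3. For arbitrary estimators, the least cost of compressing the past into $B$ bits at a time $t\ge3$ is $\exp(-\Theta((B\log^3B)^{1/4}))$ over $[t,t+1]$.

Within this class, excess error $\varepsilon$ therefore takes $\Theta\big((\log\frac1\varepsilon/\log\log\frac1\varepsilon)^3\big)$ neurons. Learning can reduce the size of a harmonic network by at most a constant factor.

The construction combines classical spectral truncation with filter stability. The converse makes the Lie-algebraic approach of [11]–[13] quantitative. It shows that the posterior spreads in order $L^3$ directions at scale $L^{-CL}$, and that differences of this size affect later optimal estimates.

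Section II collects the tools and Section III formulates the problem. Section IV designs the filter, Section V proves its optimality, and Section VI concludes.

## II. Preliminaries

Write $[a]_\times b=a\times b$ and, as in [1], $\|S\|_{\rm I}=\frac14{\rm Tr}\{\mathbf I_3-S\}$. The convex hull of $\mathbb{SO}(3)$ is $\mathcal K$. Integrals over the group use the Haar probability measure. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, and operators carry the operator norm. The *size* of a linear combination is the sum of the absolute values of its coefficients. Positive constants $c,C$ may change from line to line. They depend on the model and on parameters declared fixed, but never on $L$, $q$, $B$ or time.

Let $X_jf(R)=\frac{d}{d\epsilon}f(Re^{\epsilon[e_j]_\times})|_{\epsilon=0}$. We use the following standard facts about the Peter–Weyl decomposition $L^2=\bigoplus_{\ell\ge0}\mathcal H_\ell$, whose projections are denoted by $\Pi_\ell$.

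- The $X_j$ are skew-adjoint and preserve $\mathcal H_\ell$, on which $\sum_jX_j^2=-\ell(\ell+1)$.
- Multiplication by an entry of $R$ maps $\mathcal H_\ell$ into $\mathcal H_{\ell-1}\oplus\mathcal H_\ell\oplus\mathcal H_{\ell+1}$.
- The space $\mathcal V_L=\bigoplus_{\ell\le L}\mathcal H_\ell$ consists of the polynomials of degree at most $L$ in $R$, and $L^3<\dim\mathcal V_L\le CL^3$. Its projection is $P_L$.

A unit vector $\psi\in\mathcal V_L$ satisfies $\|\psi\|_\infty\le CL^{3/2}$ and is a polynomial of size at most $C^L$. Both facts follow from the reproducing kernel $\sum_{\ell\le L}(2\ell+1)\chi_\ell(S^\top R)$, where $\chi_0=1$, $\chi_1={\rm Tr}$ and $\chi_{\ell+1}=(\chi_1-1)\chi_\ell-\chi_{\ell-1}$.

Two inequalities for polynomials $f$ of degree at most $d$ are needed.

- *Remez:* if $|f|\le a$ on half of an interval, in measure, then $|f|\le8^da$ on the whole interval.
- *Carbery–Wright* [17]: for any number of Gaussian variables, $\mathbb P\{|f|\le\epsilon(\mathbb Ef^2)^{1/2}\}\le Cd\epsilon^{1/d}$ if $f\neq0$, with an absolute constant $C$. By $L^2$ approximation this extends to sums of Wiener chaoses of order at most $d$.

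The next lemma plays the role of Norris's lemma [18], with explicit dependence on the number of iterations. Words $w$ are formed from the letters $0,\dots,p$.

**Lemma 1.** Fix $p$ and $C_0$. There is $\alpha_0$ such that the following holds for $n\ge2$ and $0<\tau\le n^{-\alpha_0}$. Let $Y$ be a $p$-dimensional Brownian motion and put $Y^0(s)=s$. Let $Z_w$, $|w|\le4n$, be continuous adapted processes on $[0,\tau]$ with deterministic initial values and
$$dZ_w=\sum_{i=0}^pZ_{iw}\,dY^i\quad(|w|<4n),\qquad(\mathbb EZ_w(s)^2)^{1/2}\le n^{C_0n}\quad(|w|\le4n).$$
If $|Z_w(0)|\ge\tau^{n/2}$ for some $|w|\le n$, then
$$\frac1\tau\int_0^\tau\mathbb P\{|Z_\emptyset(s)|\ge\tau^{2n}\}\,ds\ge\frac14 .$$

*Proof.* Iterating the equations gives $Z_\emptyset=F+G$. Here $F(s)=\sum_{|w|<4n}Z_w(0)I_w(s)$, where the $I_w$ are iterated Itô integrals. Each integration gains a factor $\tau^{1/2}$ in $L^2$, so
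$$(\mathbb EG(s)^2)^{1/2}\le n^{Cn}\tau^{2n}.$$

Suppose $w$ has $j$ nonzero letters, which separate runs of $k_0,\dots,k_j$ zeros. Then $I_w(s)$ is a $j$-fold Wiener integral with kernel $\prod_ig_i^{k_i}/k_i!$, where $g_0,\dots,g_j$ are the gaps into which the integration times cut $[0,s]$. Different sequences of nonzero letters give orthogonal integrals. Hence $\int_0^\tau\mathbb EF^2ds$ is a sum, over these sequences, of the squared $L^2$ norms of the polynomials $\sum_kZ_w(0)\prod_ig_i^{k_i}/k_i!$ on the simplex $\sum_ig_i\le\tau$.

This simplex contains the cube $[0,\tau/(4n)]^{j+1}$. A polynomial of degree below $4n$ in at most $4n$ variables has coefficients bounded by $C^n$ times its $L^2$ norm on the unit cube. Indeed, it expands in at most $2^{8n}$ orthonormal Legendre products, each of size at most $C^n$. Rescaling the cube and using the word in the hypothesis gives
$$\frac1\tau\int_0^\tau\mathbb EF^2ds\ge n^{-Cn}\tau^{2n}Z_w(0)^2\ge n^{-Cn}\tau^{3n}.$$

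The function $\mathbb EF(s)^2$ is a polynomial in $s$ of degree at most $8n$. By Remez it exceeds $n^{-Cn}\tau^{3n}$ on half of $[0,\tau]$. For such $s$, Carbery–Wright gives $|F(s)|\ge n^{-Cn}\tau^{3n/2}$ with probability at least $3/4$. Chebyshev's inequality gives $|G(s)|\le n^{Cn}\tau^{2n}$ with probability at least $3/4$. For large $\alpha_0$, the two bounds imply $|Z_\emptyset(s)|\ge\tau^{2n}$. ∎

## III. Problem Formulation

### A. Measurements and Dynamics

We use the stochastic kinematics of [1], in the Stratonovich sense, with continuously recorded vector measurements:
$$dR=R[\Omega_m]_\times dt-R[\mathcal Q\circ d\beta]_\times,\qquad dy_k=R^\top r_k\,dt+\sigma_k\,dW_k,\quad k=1,\dots,N.\tag{1}$$
The Brownian motions $\beta,W_k$ and the uniformly distributed $R(0)$ are independent. The measured angular velocity $\Omega_m(t)$ and the covariance $\Gamma(t)=\mathcal Q\mathcal Q^\top$ are treated as known deterministic inputs.

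**Assumption 1.** The vectors $r_1,r_2$ are non-collinear and all $\sigma_k>0$. Uniformly in $t$, $\Gamma(t)\succeq c\mathbf I_3$, and the $j$th derivatives of $\Omega_m$ and $\Gamma$ are bounded by $C^{j+1}j!$ for all $j\ge0$.

If $\Gamma$ is a constant multiple of the identity, the results also hold for every bounded measurable $\Omega_m$. Let $\dot{\bar R}=\bar R[\Omega_m]_\times$ with $\bar R(0)=\mathbf I_3$. Then $R\bar R^\top$ and $\int\bar R\,dy_k$ satisfy (1) with $\Omega_m=0$.

Stack the $y_k/\sigma_k$ into $Y\in\mathbb R^p$, where $p=3N$, and the $R^\top r_k/\sigma_k$ into $h(R)$. Then $dY=h(R)dt+dW$, and $\kappa=|h|^2$ is constant. The observation filtration is $\mathcal Y_t$.

### B. Optimal Filter and Error Criterion

The generator of $R$ is
$$\mathcal L=\sum_j\Omega_{m,j}X_j+\frac12\sum_{j,k}\Gamma_{jk}X_jX_k.$$
The posterior density is $\rho_t=u_t/\int u_t$, where $u$ solves the Zakai equation [19]
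$$du=\mathcal L^*u\,dt+\sum_{i=1}^ph_iu\,dY^i.\tag{2}$$

Let $\mathbb P_0$ make the increments of $Y$ after a given time $t$ Brownian. If $u_t=\rho_t$, their true conditional law up to time $t+s$ has density $\int u_{t+s}$ with respect to $\mathbb P_0$. For any initial probability density, the Feynman–Kac formula and Jensen's inequality give
$$\mathbb E_0\Big(\int u_{t+s}\Big)^r\le e^{r(r-1)\kappa s/2},\qquad r\notin(0,1).$$
By Cauchy–Schwarz, a functional $F$ and an event $E$ of these increments satisfy
$$\mathbb E[\,|F|\mid\mathcal Y_t]\le e^{Cs}(\mathbb E_0F^2)^{1/2},\qquad\mathbb P(E\mid\mathcal Y_t)\ge e^{-Cs}\mathbb P_0(E)^2.\tag{3}$$

We allow estimates $\hat R\in\mathcal K$. The loss is affine in $\hat R$, so this amounts to allowing randomized rotations. Define
$$\Delta(u,\hat R)=\int\|R^\top\hat R\|_{\rm I}\,u\,dR-\min_{S\in\mathbb{SO}(3)}\int\|R^\top S\|_{\rm I}\,u\,dR.$$
As a function of $u$, this is nonnegative, positively homogeneous and Lipschitz in $L^1$. The *excess error* over the Bayes filter is
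$$\mathcal E(t)=\mathbb E\,\Delta(\rho_t,\hat R(t)).$$

The truncation of (2) to $\mathcal V_L$ is
$$dz=\mathcal L^*z\,dt+\sum_iH_iz\,dY^i,\qquad H_i=P_Lh_iP_L.\tag{4}$$
Put $\|f\|_*^2=\sum_\ell\ell!\,\|\Pi_\ell f\|^2$. Let $\mathcal D_M$ be the set of probability densities with $f\ge1/M$ and $\|f\|_*\le M$. Its members are bounded and Lipschitz, with constants depending only on $M$.

**Lemma 2.**

(a) For deterministic data at time $t$, one has $\mathbb E_0\|z_{t+s}\|^2\le e^{\kappa s}\|z_t\|^2$ and
$$\mathbb E_0\|u_{t+s}-z_{t+s}\|^2\le Ce^{Cs}\big(\|u_t-z_t\|^2+\|u_t\|_*^2/L!\big).$$

(b) If $u_t=1$, then $\mathbb E\big\|u_{t+s}/\!\int u_{t+s}-\rho_{t+s}\big\|_{L^1}\le Ce^{-cs}$.

(c) $\sup_{t\ge2}\mathbb P\{\rho_t\notin\mathcal D_M\}\to0$ as $M\to\infty$.

*Proof.* (a) Itô's formula gives the bound on $z$. For $a_\ell(s)=\mathbb E_0\|\Pi_\ell u_{t+s}\|^2$ it gives
$$\dot a_\ell\le-c\ell(\ell+1)a_\ell+\kappa(a_{\ell-1}+a_\ell+a_{\ell+1}).$$
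Sum against the weights $\ell!$, and separately against $(\ell!)^s$ for $s\le1$. To justify the summation, first hold the weights constant beyond a large index and then let that index grow. Since $-c\ell(\ell+1)+\kappa(\ell+3)+\log\ell!\le C$, we obtain
$$\mathbb E_0\|u_{t+s}\|_*^2\le e^{Cs}\|u_t\|_*^2,\qquad\mathbb E_0\|u_{t+1}\|_*^2\le C\|u_t\|^2.\tag{5}$$
The error $e=P_Lu-z$ satisfies $\frac d{ds}\mathbb E_0\|e\|^2\le\kappa(\mathbb E_0\|e\|^2+a_{L+1})$. Gronwall's inequality and (5) prove (a).

(b) We use the projective metric method of [20]. Consider a unit interval on which $Y$ stays within distance $b$ of its initial value $Y_*$. There $e^{-h\cdot(Y-Y_*)}u$ solves a uniformly parabolic equation with coefficients bounded in terms of $b$. Harnack's inequality bounds its maximum at the midpoint by a multiple of its final minimum. With the maximum principle, this gives
$$\max u\le C_b\min u\tag{6}$$
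at the end of the interval, for all nonnegative initial data.

By Birkhoff's theorem, a positive linear map does not expand Hilbert's projective metric, and contracts it by $\tanh(D/4)$ if its image has diameter $D$. By (3), each unit interval satisfies the condition with $b=1$ with conditional probability at least $c$. The first such interval makes the projective distance bounded, and each later one contracts it by a fixed factor. This distance controls the $L^1$ distance of the normalized densities, which proves (b).

(c) By (6), $\|\rho_{t-1}\|$ and $1/\min\rho_t$ are tight, uniformly in $t\ge2$. Start (2) from $\rho_{t-1}$. By (3), (5) and the negative moments above, $\|u_t\|_*$ and $1/\int u_t$ are also uniformly tight. ∎

### C. Neural Network Structure

Put $\Lambda(q)=q^{1/3}\log q$ and fix any $A\ge1$.

**Definition 1.** A *$q$-neuron filter* is a system
$$dx=a(t,x)\,dt+b(t,x)\,dY,\qquad\hat R=\Psi(t,x)\in\mathcal K,\qquad x\in\mathbb R^q,$$
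with a deterministic initial state and locally bounded Borel coefficients, such that:

- $a$ and $b$ are $q^A$-Lipschitz in $x$;
- $\Psi$ is $e^{A\Lambda(q)}$-Lipschitz in $x$;
- $\sup_t\mathbb E|x(t)|\le e^{A\Lambda(q)}$.

The maps $a,b,\Psi$ may be feedforward networks of any size, and may use full knowledge of the model. The bounds limit how many digits of one real number the filter can exploit. The second model imposes no regularity at all.

**Definition 2.** An estimator has *$B$ bits of memory at time $t$* if there is a $\mathcal Y_t$-measurable variable with at most $2^B$ values such that, for $s\ge t$, $\hat R(s)$ is a measurable function of this variable, of $s$, and of the increments of $Y$ on $[t,s]$.

## IV. Harmonic Network Filter Design

Given $q$, take the largest $L$ with $2\dim\mathcal V_L\le q$, and leave any remaining neurons idle. Put $T=\lceil c_0L\log L\rceil$, where $c_0$ is a small constant.

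The network has two banks, each holding an element $z\in\mathcal V_L$ in orthonormal coordinates. Each bank repeats a cycle of length $2T$:
$$dz=\begin{cases}L^2(1-z)\,dt&\text{in the first time unit of the cycle},\\ \mathcal L^*z\,dt+\sum_iH_iz\,dY^i&\text{in the rest of the cycle}.\end{cases}\tag{7}$$
Both banks start from $z=1$, one at the beginning of its cycle and the other at the midpoint. The output is read from the bank that is in the second half of its cycle:
$$\hat R={\rm Proj}_{\mathcal K}\Big(L^{L/3}\int R\,z(R)\,dR\Big),\tag{8}$$
where the projection is Euclidean. The periodic resets keep truncation errors from accumulating.

**Theorem 1.** Under Assumption 1, for all large $q$, the system (7)–(8) is a $q$-neuron filter with $A=1$, and
$$\sup_{t\ge0}\mathcal E(t)\le\exp(-cq^{1/3}\log q).$$
The same error bound holds if (8) is replaced by a rotation nearest to $\int Rz\,dR$.

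*Proof.* Choose $c_0$ so that every factor $Ce^{CT}$ below is at most $L^{L/20}$ for large $L$.

Let $m_k$ be the mean norm of a bank at the start of its $k$th cycle. Lemma 2(a) and (3) give
$$m_{k+1}\le e^{CT}(1+e^{-L^2}m_k).$$
Hence $\mathbb E\|z\|\le Ce^{CT}$ at all times, and $\mathbb E\|z-1\|\le e^{-L^2/2}$ after each reset. The coefficients of (7) are $CL^2$-Lipschitz and the readout is $CL^{L/3}$-Lipschitz. This verifies Definition 1.

Let $u$ solve (2) from the value $1$ at the end of the last reset of the bank being read, or at time $0$ if it has not been reset. Put $\mu=\int u_t$. Lemma 2(a), (3) and the negative moments give
$$\mathbb E\|z_t-u_t\|\le Ce^{CT}\big(e^{-L^2/2}+(L!)^{-1/2}\big)\le L^{-L/3},\qquad\mathbb E\mu^{-1}\le e^{CT}.$$
In particular, $\mathbb P\{\mu<L^{-L/6}\}\le L^{-L/10}$.

The matrix (8) maximizes ${\rm Tr}\{S^\top\int Rz\}-\frac12L^{-L/3}\|S\|_F^2$ over $S\in\mathcal K$. Thus $\Delta(z_t,\hat R)\le L^{-L/3}$. A nearest rotation has $\Delta(z_t,\hat R)=0$. In either case,
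$$\Delta(\rho_t,\hat R)\le\frac C\mu\big(\|z_t-u_t\|+L^{-L/3}\big)+C\|u_t/\mu-\rho_t\|_{L^1}.$$
The last term vanishes for $t<T$. At later times its mean is at most $Ce^{-cT}$ by Lemma 2(b). Since also $\Delta(\rho_t,\hat R)\le1$, we get $\mathcal E(t)\le CL^{-L/10}+Ce^{-cT}$. Finally, $L\asymp q^{1/3}$. ∎

## V. Optimality Results

**Theorem 2.** Under Assumption 1, for each $A\ge1$ there is $C$ such that, for all large $q$, every $q$-neuron filter satisfies
$$\int_t^{t+1}\mathcal E(s)\,ds\ge\exp(-Cq^{1/3}\log q)\qquad\text{for all }t\ge3.$$

**Theorem 3.** Under Assumption 1, for all large $B$ and all $t\ge3$,
$$e^{-C(B\log^3B)^{1/4}}\le\inf\int_t^{t+1}\mathcal E(s)\,ds\le e^{-c(B\log^3B)^{1/4}},$$
where the infimum is over estimators with $B$ bits of memory at time $t$.

### A. Generating Polynomials by Commutators

For functions of $(t,R)$, define
$$f*g=\sum_{j,k}\Gamma_{jk}(t)\,X_jf\,X_kg.$$
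Suppose $\mathcal A$ equals $\frac12\sum\Gamma_{jk}X_jX_k$ plus terms of order at most one in $(t,R)$. Then, as multiplication operators,
$$[[\mathcal A,f],g]=f*g.\tag{9}$$
Generating new directions by this double commutator is a familiar device for estimation algebras [11] and in bilinear control [21]. We need to control its cost.

Call each $h_i$ a *tree* with one leaf. If $f$ and $g$ are trees, call $f*g$ a tree whose leaves are those of $f$ and $g$ together.

**Lemma 3.** At any fixed time, each monomial of degree $d\ge1$ in $h_1,\dots,h_p$ equals a combination of trees with $d$ leaves, of size at most $C^d$. Each unit vector of $\mathcal V_L$, $L\geq1$, is a polynomial in $h$ without constant term, of degree at most $2L$ and size at most $C^L$.

*Proof.* Use a right-handed orthonormal eigenbasis of $\Gamma$, with eigenvalues $\lambda_1,\lambda_2,\lambda_3$. Let $x=R^\top r_k$ and $x'=R^\top r_l$, so that $X_jx=x\times e_j$. For $\{a,b,e\}=\{1,2,3\}$,
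$$x_a*x'_b=-\lambda_e\,x_bx'_a,\qquad x_a*x'_a=\lambda_b\,x_ex'_e+\lambda_e\,x_bx'_b.$$
The three equations of the second kind have determinant $2\lambda_1\lambda_2\lambda_3\ge c$. Hence every $h_ih_j$ is a combination, of bounded size, of trees with two leaves.

Leibniz's rule gives
$$2g\,(h_i*h_j)=h_i*(h_jg)+h_j*(h_ig)-(h_ih_j)*g.$$
Take $g$ to be a monomial of degree $d-2\ge1$. The right side involves only monomials of degree below $d$. The first claim follows by induction, with sizes obeying $c_d\le C(c_{d-1}+c_{d-2})$.

For the second claim, $R^\top(r_1\times r_2)=R^\top r_1\times R^\top r_2$ shows that the entries of $R$ have degree at most two in $h$. Also $1=|h|^2/\kappa$. Substitute these expressions into the polynomial representation from Section II. ∎

### B. The Posterior Spreads in Many Directions

**Lemma 4.** There are constants $M,J,c$ with the following property. Let $L$ be large and $t\ge3$. Take any family of at most $\exp(L^4\log L)$ closed subsets of $\mathcal D_M$, each of $L^2$ diameter at most $\delta=L^{-JL}$. With probability at least $c$, $\rho_t$ lies in $\mathcal D_M$ and in none of these sets.

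*Proof.* Put $m=L^3$, $n=6L$ and $\tau=L^{-\alpha_1}$, where $\alpha_1$ is a large constant. Let $t_j=t-2(m-j)\tau$ for $0\le j\le m$. Fix $M$, condition on $\mathcal Y_{t_0}$ with $\rho_{t_0}\in\mathcal D_M$, and work under $\mathbb P_0$. The probability obtained below will not depend on $M$, although the threshold for $L$ will.

Let $u$ solve (2) from $\rho_{t_0}$. Use the truncation (4) at degree $L^2$, with fundamental matrix $U(s)$ and $U(t_0)=I$. Put $\zeta=P_{L^2}\rho_{t_0}$ and $z_s=U(s)\zeta$.

The linear equations for $U$ and $U^{-1}$ have dimension and coefficients polynomial in $L$. For large $\alpha_1$, the Burkholder and Gronwall inequalities therefore bound the fourth moments of the transition matrices and their inverses on $[t_0,t]$. They also show that
$$\mathcal G=\{\|U(s)^{\pm1}-I\|\le L^{-2}\text{ for all }s\in[t_0,t]\}$$
has probability $1-o(1)$.

*Step 1: each short interval has a fixed chance of adding a direction.* For $0\le j<m$, draw $s_j\in[t_j,t_j+\tau]$ and $i_j\in\{1,\dots,p\}$ uniformly and independently. Set
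$$N_j(s)=U(s)^{-1}H_{i_j}U(s),\qquad\eta_j=N_j(s_j)\zeta.$$
Say that $j$ *succeeds* if $\eta_j$ is at distance at least $\tau^{2n}/2$ from the span of $\eta_0,\dots,\eta_{j-1}$.

Condition on the earlier draws and on $Y$ up to $t_j$, and suppose the bounds in $\mathcal G$ hold up to $t_j$. Since $j<\dim\mathcal V_L$, there is a unit vector $\psi\in\mathcal V_L$ orthogonal to $U(t_j)\eta_l$ for all $l<j$. Positivity of the posterior gives
$$\langle\psi,\psi z_{t_j}\rangle\ge\int\psi^2\rho_{t_0}-\|\psi\|_\infty\|z_{t_j}-\zeta\|\ge\frac1M-CML^{-1/2}\ge\frac1{2M}.\tag{10}$$

For time-dependent matrices $F$, define
$$D_iF=[F,H_i]\quad(i\ge1),\qquad D_0F=\dot F+\Big[F,\mathcal L^*-\tfrac12\sum_{i\ge1}H_i^2\Big]+\tfrac12\sum_{i\ge1}D_i^2F,$$
and put $D_{iw}=D_iD_w$. By Itô's formula, for each $i$ the processes
$$Z_w^i(s)=\big\langle\psi,\;U(t_j)U(s)^{-1}(D_wH_i)(s)\,z_s\big\rangle,\qquad t_j\le s\le t_j+\tau,$$
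satisfy the differential equations of Lemma 1.

They also satisfy its moment bound. For $|w|\le4n$, Leibniz's rule expands $D_wH_i$ into at most $n^{Cn}$ products. Each product has $O(n)$ factors and at most $4n$ time derivatives in total. Assumption 1 bounds its norm by $n^{Cn}$.

To check the initial values, first consider the untruncated operators. Since $\sum h_i^2$ is constant, $D_0-\frac12\sum_{i\ge1}D_i^2$ is the commutator with $\mathcal A=\mathcal L^*-\partial_t$. By (9), a tree with $d$ leaves is a bracket of $d$ functions $h_i$ and $d-1$ copies of $\mathcal A$. The Jacobi identity rewrites it as a combination of terms $D_wh_i$ with $|w|\le3d$, of size at most $C^d$. By Lemma 3, multiplication by $\psi$ equals at time $t_j$ such a combination, with $|w|\le n$ and size at most $C^L$.

Truncation does not change $\langle\psi,(D_wh_i)z_{t_j}\rangle$ for these words. Indeed, moving the factors onto $\psi$ one at a time never produces a degree above $L+2n+1\le L^2$. Thus (10) gives $i$ and $w$, with $|w|\le n$, such that
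$$|Z^i_w(t_j)|\ge C^{-L}/(2M)\ge\tau^{n/2}.$$

The vector $U(t_j)^*\psi$ has norm at most 2 and is orthogonal to the earlier $\eta_l$. Its inner product with $\eta_j$ is $Z_\emptyset^{i_j}(s_j)$. By Lemma 1, $j$ succeeds with conditional probability at least $1/(4p)$.

*Step 2: many singular values are large.* The expected number of successes is at least $m/(5p)$. We can therefore fix deterministic values of all $(s_j,i_j)$ for which at least $m/(10p)$ indices succeed with probability at least $1/(10p)$.

Suppose this event and $\mathcal G$ both occur. The matrix $E=[\eta_0\ \cdots\ \eta_{m-1}]$ has norm at most $CM\sqrt m$. Some $k'=\lceil m/(10p)\rceil$ of its columns span a volume of at least $(\tau^{2n}/2)^{k'}$. The product of its $k'$ largest singular values is at least this volume. With $k=\lfloor k'/2\rfloor\ge m/(30p)$, the $k$th singular value is consequently at least
$$\frac{\tau^{4n}}{CM\sqrt m}\ge\gamma:=L^{-C_1L}.$$
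Fix $J=\lceil3C_1\rceil+1+100p$.

*Step 3: small sets have small probability.* Put $\iota=\gamma^4$. Let $\theta_j$ be the increment of $Y^{i_j}$ over $[s_j,s_j+\iota]$. These intervals are disjoint. Let $g_j$ be the path that rises linearly from $0$ to $e_{i_j}$ on the $j$th interval and is constant before and after it. Then
$$Y=Y^\circ+\sum_j\theta_jg_j,$$
where $\theta\sim\mathcal N(0,\iota I_m)$ is independent of $Y^\circ$.

Let $\mathcal G'$ be the event that the two events of Step 2 occur and that
$$|\theta|\le2\sqrt{m\iota},\qquad\|z_t-u_t\|\le\delta,\qquad\int u_t\le2,$$
$$\frac1\iota\int_{s_j}^{s_j+\iota}\|N_j(s)-N_j(s_j)\|\,ds\le\iota^{1/3}\quad\text{for all }j.$$
The added conditions fail with probability $o(1)$. Use Chebyshev's inequality for the first and third, and Lemma 2(a) at degree $L^2$ for the second. Each average in the fourth has mean at most $L^C\sqrt\iota$. Hence $\mathbb P_0(\mathcal G')\ge1/(15p)$.

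By variation of constants, replacing $\theta$ by $\theta+\xi$ changes $z_t$ into $U(t)V_\xi(t)\zeta$, where
$$\dot V_\xi=\sum_j\frac{\xi_j}{\iota}\mathbf 1_{[s_j,s_j+\iota]}N_jV_\xi,\qquad V_\xi(t_0)=I.$$
This holds almost surely for each $\xi$. By Fubini, for almost every $(Y^\circ,\theta)$ it holds for almost every $\xi$.

Fix $Y^\circ$ for which $\mathcal G'$ has positive conditional probability, and choose one such $\theta$ in $\mathcal G'$. Every other point of $\mathcal G'$ over $Y^\circ$ has $|\xi|\le4\sqrt{m\iota}$. On this ball $\|V_\xi-I\|\le Cm\sqrt\iota$. The Jacobian of $\xi\mapsto V_\xi(t)\zeta$ therefore differs from $E$ by at most $L^C\iota^{1/3}\le\gamma/2$.

Consider slices of the ball parallel to the $k$ leading right singular vectors of $E$. On each slice, $\xi\mapsto U(t)V_\xi(t)\zeta$ multiplies distances by at least $\gamma/4$. A set of diameter $\epsilon$ thus has its preimage in each slice inside a cube of side $4\epsilon/\gamma$. Integrating the Gaussian density shows that
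$$\mathbb P_0(\mathcal G'\cap\{z_t\in\mathcal S\})\le(4\epsilon/\gamma^3)^k\qquad\text{if }{\rm diam}\,\mathcal S\le\epsilon.\tag{11}$$

Suppose $\mathcal G'$ occurs and $\rho_t$ lies in a given set of the family. Divide the range of $\int u_t$ into intervals of length $\delta$. This places $z_t$ in one of $3/\delta$ fixed sets of diameter at most $(M+4)\delta$. By (11) and the choice of $J$, the probability is at most $\exp(-2L^4\log L)$.

A union bound shows that $\rho_t$ avoids the whole family with $\mathbb P_0$-probability at least $1/(20p)$. By (3), the true conditional probability is at least some $c_1>0$ independent of $M$. Finally, use Lemma 2(c) to choose $M$ with $\mathbb P\{\rho_s\notin\mathcal D_M\}\le c_1/4$ for all $s\ge2$. Applying this at $t_0$ and $t$ proves the lemma with $c=c_1/2$. ∎

### C. Different Posteriors Require Different Estimates

A filter need not store details of the posterior that never influence its output. The next lemma shows that details of size $L^{-JL}$ always do.

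**Lemma 5.** Fix $M$, a positive integer $J$, and $\alpha>0$. There is $C$ such that the following holds for large $L$. Let $\rho,\rho'\in\mathcal D_M$ with $\|\rho-\rho'\|\ge\delta=L^{-JL}$. Let $u,u'$ solve (2) from $\rho,\rho'$ at time $t$, driven by the same $Y$. Then every measurable $\mathcal K$-valued process $\hat R$ satisfies
$$\mathbb E_0\int_t^{t+L^{-\alpha}}\big(\Delta(u_s,\hat R(s))+\Delta(u'_s,\hat R(s))\big)\,ds\ge2L^{-CL}.$$

*Proof.* Put $\varpi=u\otimes u\otimes u'\otimes u'$ and $\mu=\int u+\int u'$. The Appendix constructs a polynomial $\phi$ on $\mathbb{SO}(3)^4$, affine in each argument, with two properties. First,
$$\langle\varpi,\phi\rangle^2\le16\mu^7\big(\Delta(u,\hat R)+\Delta(u',\hat R)\big).\tag{12}$$
Second, the sum $S$ of $\phi\,\varpi_t$ over all permutations of the four arguments satisfies
$$\|S\|_\infty\ge c\delta^6.\tag{13}$$

The function $S$ is $C$-Lipschitz on a manifold of dimension 12, so $\|S\|\ge c\delta^{42}$. Take $k=100JL$. Truncating $\rho$ and $\rho'$ shows that $S$ is within $C(k!)^{-1/2}\le C\delta^{50}$ of $\mathcal V_k^{\otimes4}$. Expanding in an orthonormal basis gives unit vectors $\psi_1,\dots,\psi_4\in\mathcal V_k$ with
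$$\Big|\Big\langle\varpi_t,\ \phi\sum_{\pi}\prod_{j=1}^4\psi_j(R_{\pi(j)})\Big\rangle\Big|=|\langle S,\psi_1\otimes\cdots\otimes\psi_4\rangle|\ge\delta^{43},\tag{14}$$
where $\pi$ runs over the permutations.

Write $f^\oplus=\sum_{j=1}^4f(R_j)$. In this proof, define
$$D_i=h_i^\oplus\quad(i\ge1),\qquad D_0=\partial_t+\sum_j\mathcal L^{(j)}+\sum_{j<l}h(R_j)\cdot h(R_l),$$
where $\mathcal L^{(j)}$ acts on the $j$th argument. By Itô's product rule, $Z_w=\langle\varpi,D_w\phi\rangle$ satisfies the differential equations of Lemma 1.

Take $n=16k$. For $|w|\le4n$, Leibniz's rule and Assumption 1 show that $D_w\phi$ is a polynomial of degree $O(n)$ and size at most $n^{Cn}$. Hence $|Z_w|\le n^{Cn}\mu^4$, which gives the moment bound.

As in (9), $[[D_0,f^\oplus],g^\oplus]=(f*g)^\oplus$. If $f$ is a tree with $d$ leaves, multiplication by $f^\oplus$ is therefore a signed sum of $4^{d-1}$ operators $D_w$ with $|w|=2d-1$. By inclusion–exclusion, the sum over $\pi$ in (14) is a fixed integer combination of the products
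$$\prod_{I\in\mathcal P}\Big(\prod_{j\in I}\psi_j\Big)^\oplus,$$
where $\mathcal P$ runs over the partitions of $\{1,2,3,4\}$.

Lemma 3 now expresses the inner product in (14) as a combination of the $Z_w(t)$ with $|w|\le n$, of size at most $C^k$. One of them satisfies $|Z_w(t)|\ge\delta^{44}$.

Choose $\tau=L^{-\alpha'}$ with a sufficiently large constant $\alpha'\ge\alpha$. Then $\delta^{44}\ge\tau^{n/2}$ and Lemma 1 applies. For $s$ uniform in $[t,t+\tau]$, it gives $|\langle\varpi_s,\phi\rangle|\ge\tau^{2n}$ with probability at least $1/4$. Since $\mathbb E_0\mu=2$, the event $\mu>20$ has probability at most $1/10$. By (12), the integral in the lemma is at least $c\tau^{4n+1}\ge2L^{-CL}$. ∎

### D. Proofs of Theorems 2 and 3

We first prove a common estimate. For each $\alpha>0$ there is $C_2$ such that, for large $L$ and $t\ge3$, an estimator whose memory at time $t$ takes at most $\exp(L^4\log L)$ values satisfies
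$$\int_t^{t+L^{-\alpha}}\mathcal E(s)\,ds\ge L^{-C_2L}.\tag{15}$$

Each memory value $\nu$ determines a rule $\hat R_\nu$ acting on the future increments. For $u$ started from $\rho$ at time $t$, put
$$e_\nu(\rho)=\mathbb E_0\int_t^{t+L^{-\alpha}}\Delta(u_s,\hat R_\nu(s))\,ds.$$
Since $\Delta$ is homogeneous and $\int u_s$ is the likelihood ratio, the left side of (15) equals $\mathbb E\,e_\nu(\rho_t)$, with $\nu$ the stored value.

Take $M,J$ from Lemma 4 and $C$ from Lemma 5. By Lemma 5, each set $\{\rho\in\mathcal D_M:e_\nu(\rho)<L^{-CL}\}$ has diameter at most $L^{-JL}$. Apply Lemma 4 to their closures. With probability at least $c$, one has $e_\nu(\rho_t)\ge L^{-CL}$ for every $\nu$. This proves (15).

*Proof of Theorem 2.* Take $\alpha=6A$ in (15). Put $L=\lceil C_3q^{1/3}\rceil$, with $C_3\ge1$ chosen below. Then $L^{-\alpha}\le q^{-2A}$ and $G:=e^{A\Lambda(q)}\le L^{3AL}$. Let
$$\epsilon=L^{-(C_2+3A+1)L}.$$

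At time $t$, round $x(t)$ to a grid of mesh $\epsilon$ if $|x(t)|\le G/\epsilon$. Otherwise replace it by zero, which happens with probability at most $\epsilon$. Restart the filter from the resulting state.

Outside the exceptional event, Itô's formula and Gronwall's inequality bound the mean-square difference of the two trajectories by $Cq\epsilon^2$ for a time $q^{-2A}$. During this time the excess error changes by at most
$$C\sqrt q\,G\epsilon+\epsilon.\tag{16}$$
For large $q$, this is at most $\frac12L^{-C_2L}$.

The rounded state takes at most $(3G/\epsilon^2)^q\le\exp(CqL\log L)$ values, where $C$ does not depend on $C_3$. Choose $C_3$ so that this is at most $\exp(L^4\log L)$. Then (15) applies to the restarted filter. By (16), the original filter has integrated excess error at least $\frac12L^{-C_2L}$. ∎

*Proof of Theorem 3.* For the lower bound, use (15) with the least $L$ such that $L^4\log L\ge B$. Then $L\log L\asymp(B\log^3B)^{1/4}$.

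For the upper bound, round the state of (7) as above, with $A=1$ and $\epsilon=e^{-2\Lambda(q)}$. Its linear drift is dissipative and $\|H_i\|\le C$, so (16) holds for a whole unit of time. By Theorem 1, the resulting estimator has excess error at most $e^{-c\Lambda(q)}$. It stores at most $Cq\Lambda(q)$ bits. The largest $q$ for which this is at most $B$ satisfies $\Lambda(q)\asymp(B\log^3B)^{1/4}$. ∎

## VI. Conclusion

Under Assumption 1 and the bounds of Definition 1, the best attitude filter with $q$ neurons approaches the Bayes error at the rate $\exp(-\Theta(q^{1/3}\log q))$. A bilinear network with prescribed weights attains it. The lower bound also covers filters that must learn the noise statistics, whereas the construction uses them.

The constants depend on the noise levels, and the result is asymptotic, so it does not predict the errors of the small networks tested in [1]. The converse relies on continuous observation. The exact constant in the exponent remains open.

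## Appendix: Quaternion Representation of the Test Polynomial

Represent $R$ by a unit quaternion $\pm v$. The matrix $vv^\top$ is an affine function of $R$. If $\hat R$ has quaternion $\hat v$, then $\|R^\top\hat R\|_{\rm I}=1-(v\cdot\hat v)^2$. Put $K(u)=\int vv^\top u$. As in quaternion averaging [22],
$$\Delta(u,\hat R)=\lambda_{\max}(K(u))-\hat v^\top K(u)\hat v.$$
Two densities with a common optimal estimate thus have matrices with a common eigenvector, and their commutator is singular.

The Pfaffian is a quadratic form on skew $4\times4$ matrices. Let $\mathfrak b$ be its symmetric bilinear form, and define
$$\phi(R_1,\dots,R_4)=\mathfrak b\big([v_1v_1^\top,v_3v_3^\top],\,[v_2v_2^\top,v_4v_4^\top]\big).$$
Then $\langle\varpi,\phi\rangle={\rm Pf}[K,K']$, where $K=K(u)$ and $K'=K(u')$.

*Proof of (12).* Let $r=\Delta(u,\hat R)+\Delta(u',\hat R)$. This is affine in $\hat R$, so it suffices to treat rotations. Let $\lambda,\lambda'$ be the largest eigenvalues of $K,K'$. Since $0\preceq\lambda I-K\preceq\mu I$, we have $|(\lambda I-K)\hat v|^2\le\mu r$, and likewise for $K'$. Therefore
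$$|[K,K']\hat v|\le2\mu\sqrt{\mu r},\qquad\|[K,K']\|\le2\mu^2.$$
The absolute Pfaffian is the product of the smallest and largest singular values. This gives (12). ∎

*Proof of (13).* Put $f=\rho'/\rho$, $f_j=f(R_j)$, $\rho_j=\rho(R_j)$, $g_{jl}=v_j\cdot v_l$ and $V=[v_1\,v_2\,v_3\,v_4]$. The value $S(R_1,\dots,R_4)$ is the coefficient of $a_1a_2a_3a_4$ in
$${\rm Pf}\Big[\sum_ja_j\rho_jv_jv_j^\top,\ \sum_ja_j\rho_jf_jv_jv_j^\top\Big].$$
The commutator equals $VFV^\top$ with $F_{jl}=a_ja_l\rho_j\rho_l(f_l-f_j)g_{jl}$, and ${\rm Pf}(VFV^\top)=\det V\,{\rm Pf}F$. If $v_1$ is orthogonal to $v_3$ and $v_4$, it follows that
$$S=\rho_1\rho_2\rho_3\rho_4\,\det V\;(f_2-f_1)(f_4-f_3)\,g_{12}\,g_{34}.\tag{17}$$

The function $f$ is $C$-Lipschitz and takes the value 1. Its oscillation $\omega=\max f-\min f$ therefore satisfies $\delta/M\le\omega\le C$. Choose the four points as follows.

1. Take $v_3$ at a maximum of $f$.
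2. Take $v_4$ within a small multiple of $\omega$ of a minimum, with $|g_{34}|\ge c\omega$ and $|f_4-f_3|\ge\omega/2$. The Lipschitz bound gives $|v_3\wedge v_4|\ge c\omega$.
3. Take any unit vector $v_1$ orthogonal to $v_3$ and $v_4$.
4. One extreme value of $f$ differs from $f_1$ by at least $\omega/2$. Near it, take $v_2$ with $|f_2-f_1|\ge\omega/4$ and at distance at least $c\omega$ from the two hyperplanes $v_1^\perp$ and ${\rm span}(v_1,v_3,v_4)$.

Then $|g_{12}|\ge c\omega$ and $|\det V|\ge c\omega^2$. Since each $\rho_j\ge1/M$, (17) gives $|S|\ge c\omega^6\ge c\delta^6$. ∎

## References

[1] H. A. Hashim, M. Abouheaf, and K. G. Vamvoudakis, "Neural-adaptive stochastic attitude filter on SO(3)," *IEEE Control Syst. Lett.*, vol. 6, pp. 1549–1554, 2022.

[2] F. L. Markley, "Attitude error representations for Kalman filtering," *J. Guid. Control Dyn.*, vol. 26, 2003.

[3] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Autom. Control*, vol. 53, 2008.

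[4] T. Lee, "Bayesian attitude estimation with the matrix Fisher distribution on SO(3)," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[5] S. Suvorova, S. D. Howard, and B. Moran, "Bayesian recursive estimation on the rotation group," arXiv:2003.09792, 2020.

[6] J. T.-H. Lo, "Synthetic approach to optimal filtering," *IEEE Trans. Neural Netw.*, vol. 5, 1994.

[7] A. N. Bishop and E. V. Bonilla, "Recurrent neural networks and universal approximation of Bayesian filters," in *Proc. AISTATS*, 2023.

[8] A. S. Willsky, "Fourier series and estimation on the circle with applications to synchronous communication," Parts I and II, *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[9] J. T.-H. Lo and L. R. Eshleman, "Exponential Fourier densities on SO(3) and optimal estimation and detection for rotational processes," *SIAM J. Appl. Math.*, vol. 36, 1979.

[10] S. Lototsky, R. Mikulevicius, and B. L. Rozovskii, "Nonlinear filtering revisited: A spectral approach," *SIAM J. Control Optim.*, vol. 35, 1997.

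[11] M. Hazewinkel, S. I. Marcus, and H. J. Sussmann, "Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem," *Syst. Control Lett.*, vol. 3, 1983.

[12] M. Chaleyat-Maurel and D. Michel, "Des résultats de non existence de filtre de dimension finie," *Stochastics*, vol. 13, 1984.

[13] D. Ocone, "Stochastic calculus of variations for stochastic partial differential equations," *J. Funct. Anal.*, vol. 79, 1988.

[14] J. Emerson, "Finite realizations and effective memory in nonlinear quantum filtering," arXiv:2609.09663, 2026.

[15] Y. Song, "The cost of long memory: State, context, and stability complexity in sequence models," arXiv:2610.08816, 2026.

[16] S. E. Marzen and J. P. Crutchfield, "Nearly maximally predictive features and their dimensions," *Phys. Rev. E*, vol. 95, 051301, 2017.

[17] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

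[18] J. Norris, "Simplified Malliavin calculus," in *Séminaire de Probabilités XX*. Springer, 1986.

[19] A. Bain and D. Crisan, *Fundamentals of Stochastic Filtering*. Springer, 2009.

[20] R. Atar and O. Zeitouni, "Exponential stability for nonlinear filtering," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 33, 1997.

[21] A. Duca and V. Nersesyan, "Bilinear control and growth of Sobolev norms for the nonlinear Schrödinger equation," arXiv:2101.12103, 2021.

[22] F. L. Markley, Y. Cheng, J. L. Crassidis, and Y. Oshman, "Averaging quaternions," *J. Guid. Control Dyn.*, vol. 30, 2007.
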